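# Uniformly convergent interpolation of continuous models with adaptively chosen nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian model calibration with an interpolating surrogate relies on convergence of the interpolant. By Faber's theorem, no nodes fixed in advance give uniform convergence for all continuous models. We prove that nodes chosen from earlier model evaluations do. Every evaluation is used as a node, the polynomial has minimal degree, and no information about the model is supplied beforehand. If $N$ nodes are selected in $r$ batches, the optimal ratio between the interpolation error and the best approximation error of degree $\lambda N$, for fixed $0<\lambda<1$, is of exact order $(\log N)^{1/r}$. Hence of the order of $\log\log N$ batches are necessary and sufficient for convergence for all continuous models. The posterior then converges at the rate of best approximation, and its Kullback–Leibler divergence at twice that rate. A second construction, which takes a tolerance as input, removes the logarithmic factors in any number of variables.

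**Keywords:** Bayesian model calibration, Interpolation, Adaptive nodes, Faber's theorem, Surrogate modeling

## 1 Introduction

An expensive model can be calibrated by replacing it in the likelihood with an interpolating polynomial. Van den Bos, Sanderse, Bierbooms and van Bussel [2] let the nodes of this polynomial depend on the evaluations made so far, through adaptively weighted Leja nodes. Their convergence theorem for the posterior concerns continuous models and assumes that the interpolant converges. They point out that the usual tool for verifying this assumption, the Lebesgue constant, ignores the dependence of the nodes on the model. Their analysis therefore aims to show that adaptivity does no harm. This leaves open whether adaptivity can give a guarantee that fixed nodes cannot.

For fixed nodes the situation is well understood. Faber [6] proved that any $N$ nodes in an interval have a Lebesgue constant of order at least $\log N$, so every array of nodes fails for some continuous function. The divergence can occur almost everywhere [5], and the sharp logarithmic lower bound holds on every subinterval [15]. For Leja nodes, Pouchol [13] recently improved the upper bound of Andrievskii and Nazarov [1] to $O(N^{1.631})$. He also proved a lower bound of order $\sqrt N$ along a subsequence. No estimate of Lebesgue constants can therefore give convergence for all continuous models.

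Two ways around Faber's theorem are classical. One may allow the degree to exceed the number of nodes by a fixed factor [4]. Alternatively, as Marcinkiewicz [11] observed, one may interpolate where the function crosses its best approximation. Those crossings are determined by the whole function, so this is not a procedure that uses $N$ evaluations.

We consider ordinary Lagrange interpolation in which each node may depend only on values already computed, and no evaluation is discarded. Since model runs are often carried out in parallel, we also count the number $r$ of batches. Let $E_m(u)$ be the error of best uniform approximation of $u$ by polynomials of degree at most $m$. Our main result is that, for each $0<\lambda<1$, the interpolant $u_N$ can be made to satisfy
$$\|u-u_N\|_\infty\le C_\lambda(\log N)^{1/r}E_{\lambda N}(u)\qquad\text{for all }u\in C[-1,1],$$
and that the order $(\log N)^{1/r}$ is optimal, uniformly in $r$. The case $r=1$ is the classical one. With $\log\log N$ batches the factor is bounded, so Faber's theorem does not extend to adaptive nodes. To our knowledge, no factor of smaller order than $\log N$ was known for any number of batches. The result contrasts with linear recovery problems on symmetric convex classes, where the reconstruction is unrestricted and adaptivity gains at most a factor two [12].

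The nodes are small displacements of Chebyshev nodes. Related ideas appear in the Pál–Bohr theorem and in work of Kozma and Olevskii [10], where a change of variable adapted to a fully known function improves its Fourier series. Our damping by the exponential of a Carleson sum is borrowed from Jones's solution of the $\bar\partial$-equation [9]. The stopping-time argument is the standard one for functions of bounded mean oscillation (BMO) [8]. The new task is to produce the damping with nodes that have not yet been used, while their values create further errors.

Section 2 describes the rule. Section 3 contains the upper and lower bounds and their consequences for the posterior. Section 4 treats several variables, and Section 5 concludes.

## 2 Interpolation with model-dependent nodes

Let $u\in C[-1,1]$ be the model. An *$(N,r)$-rule* selects $N$ distinct nodes in $r$ batches, some of which may be empty. The size and the nodes of each batch are a deterministic function of the values of $u$ on the earlier batches. We write $u_N$ for the polynomial of degree less than $N$ that interpolates $u$ at all $N$ nodes.

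Throughout, $0<\lambda<1$ is fixed and $N\ge3$. The symbols $\lesssim$, $\asymp$ and $O$ involve absolute constants only.

### 2.1 Displaced Chebyshev nodes

Write the parameter as $\vartheta=\cos(\pi x/N)$. Functions of $\vartheta$ become even functions on the circle $\mathbb R/2N\mathbb Z$, on which $|x|$ denotes the distance to $0$. The Chebyshev nodes correspond to the set $Z$ of the $2N$ half-integers, which we call *sites*. Put
$$K(x)=\frac{\pi}{2N}\cot\frac{\pi x}{2N},\qquad K(0)=0,\qquad K*f(k)=\sum_{j\in Z}K(k-j)f_j .$$
Then $\sum_jK(k-j)=0$ for $k\in Z$, and $|K'(x)|\lesssim|x|^{-2}$.

A *displacement* is an odd function $\delta:Z\to[-c_0,c_0]$, where $c_0\le1/10$ is a small absolute constant. It defines nodes $x_k=k+\delta_k$ and weights
$$w_k(\delta)=\prod_{j\ne k}\left|\frac{\sin(\pi(k-j)/2N)}{\sin(\pi(x_k-x_j)/2N)}\right| .$$
If $\delta$ and $\delta+\eta$ are displacements, the mean value theorem applied to the logarithm of each factor gives
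$$\log\frac{w_k(\delta+\eta)}{w_k(\delta)}=K*\eta(k)+O\Big(\sum_j\frac{|\eta_j|}{(1+|k-j|)^2}\Big).\tag{1}$$
Moreover, $|K*\delta(j)-K*\delta(k)|\lesssim c_0\log(2+|j-k|)$. We may therefore fix $c_0$ so that
$$w_j(\delta)\lesssim(1+|j-k|)^{1/2}\,w_k(\delta).\tag{2}$$

**Lemma 1.** *Let $y$ be even data on $Z$ with $|y|\le Y$, and let $\mathcal Ly$ be its interpolant at the displaced nodes. Let $w$ be a positive multiple of $w(\delta)$ and put $\sigma_k=\sin(\pi k)y_kw_k$. Then*
$$\|\mathcal Ly\|_\infty\lesssim Y+\max_k\frac{|K*\sigma(k)|}{w_k}.$$

*Proof.* Let $\omega(x)=\prod_{j\in Z}\sin(\pi(x-x_j)/2N)$, a multiple of the nodal polynomial. The Lagrange polynomial of the node $x_j$, $0<j<N$, is
$$\ell_j(x)=\frac{\omega(x)}{\omega'(x_j)}\big(K(x-x_j)-K(x+x_j)\big).\tag{3}$$
Thus $\mathcal Ly(x)=\omega(x)\sum_{j\in Z}y_jK(x-x_j)/\omega'(x_j)$. Here $1/\omega'(x_j)$ is a constant multiple of $\sin(\pi j)w_j$.

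Let $k$ be a site nearest to $x$. The argument for (1) gives
$$|\omega(x)|\lesssim|x-x_k|\,|\omega'(x_k)|.\tag{4}$$
So the term $j=k$ is $O(Y)$. In the other terms, $K(x-x_j)=K(k-j)+O(|k-j|^{-2})$. The errors sum to $O(Y)$ by (2). ∎

The first batch will consist of most of the sites. It provides a preliminary approximation of $u$.

**Lemma 2.** *There is $s_0=s_0(\lambda)\ge3$ with the following property. Let $V\subset Z$ be symmetric, with mutual distances at least $2^{s_0-1}$. If $q$ minimizes $\max_{Z\setminus V}|u-q|$ among polynomials of degree at most $\lambda N$, then $\|u-q\|_\infty\le C_\lambda E_{\lambda N}(u)$.*

*Proof.* It suffices to show that $\|\varphi\|_\infty\le C_\lambda\max_{Z\setminus V}|\varphi|$ whenever $\deg\varphi\le\lambda N$. Put $n=N-\lfloor\lambda N\rfloor$ and
$$F(x)=\left(\frac{\sin(\pi nx/2N)}{n\sin(\pi x/2N)}\right)^2\le\frac1{(1-\lambda)^2|x|^2}.$$
The trigonometric polynomial $\varphi\,F(\cdot-j)$ has degree less than $N$, so its alternating sum over $Z$ vanishes. Hence $|\varphi(j)|\le\sum_{k\ne j}F(k-j)|\varphi(k)|$. For large $s_0$ this gives
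$$\max_V|\varphi|\le\tfrac12\max_V|\varphi|+C_\lambda\max_{Z\setminus V}|\varphi|.$$
Finally, $\|\varphi\|_\infty\le\max_Z|\varphi|/\cos(\pi\lambda/2)$ by the inequality of Ehlich and Zeller [3]. ∎

### 2.2 Rationale

For Chebyshev nodes $w=1$, and each of the $\log N$ dyadic scales can contribute $Y$ to $K*\sigma(k)$. The places where such contributions accumulate form a sparse family of intervals. If $w$ grows by a factor $e^\gamma$ on each of these intervals, the contributions to $K*\sigma(k)/w_k$ form a geometric series with sum $O(Y/\gamma)$.

By (1), such a weight can be produced by moving a set of sites of density comparable to $\gamma$. We therefore hold these sites in reserve. Once they are evaluated, their values cause a new and smaller error, which is treated with a smaller reserve. The reserve must be kept away from places where $w$ has become large, since errors made there would be amplified.

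### 2.3 Arcs and sparse families

Let $2^J\le N<2^{J+1}$. For $0\le l\le J$, the *arcs of level $l$* are the intervals
$$\big[\lfloor iN2^{l-J}\rfloor,\ \lfloor(i+1)N2^{l-J}\rfloor\big],\qquad 0\le i<2^{J-l},$$
and their mirror images. An arc $Q$ of level $\operatorname{lev}Q=l$ contains $|Q|\in[2^l,2^{l+1}]$ sites. The arcs form two binary trees with roots at level $J$. We write $\hat Q$ for the parent of $Q$, and $Q^*$ for the union of $Q$ and its neighbors of the same level. Local averages are denoted by
$$\langle f\rangle_Q=\frac1{|Q|}\sum_{k\in Z}\frac{f_k}{(1+\operatorname{dist}(k,Q)/|Q|)^2}.$$

Fix a smooth even cutoff $\xi$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Put $K_l(x)=(1-\xi(2^{-l}|x|))K(x)$. Then $|K_l|\lesssim(2^l+|x|)^{-1}$ and $|K_l'|\lesssim(2^l+|x|)^{-2}$, and $K_0=K$ on the integers. Choose sites $k_Q\in Q$ symmetrically, and put $U_Qf=K_{\operatorname{lev}Q}*f(k_Q)$. The kernel bounds give
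$$K_{\operatorname{lev}Q}*f(k)=U_Qf+O(\langle|f|\rangle_Q)\quad(k\in Q),\qquad |U_Qf-U_{\hat Q}f|\lesssim\langle|f|\rangle_Q.\tag{5}$$

Given positive numbers $W_Q$ with $W_Q\ge W_{\hat Q}$, define $G=G[f,W]$ to be zero at the roots and to have increments
$$G_Q-G_{\hat Q}=\frac{U_Qf-U_{\hat Q}f}{W_Q}.$$
Number the arcs of a chain from $R$ down to $Q\subset R$ by $0,\dots,n$. Summation by parts gives
$$U_Qf-U_Rf=W_0(G_n-G_0)+\sum_{i=1}^n(W_i-W_{i-1})(G_n-G_{i-1}).\tag{6}$$
For any function $G$ on the arcs, put
$$\|G\|_m=\max_{\operatorname{lev}R\ge m}\ \frac1{|R|}\sum_{k\in R}\ \max_{k\in Q\subset R,\ \operatorname{lev}Q\ge m}|G_Q-G_R| .$$
This seminorm does not increase with $m$.

**Lemma 3.** *For $G=G[f,W]$ and every arc $R$,*
$$\frac1{|R|}\sum_{k\in R}\max_{k\in Q\subset R}|G_Q-G_R|^2\lesssim\frac{\langle|f|^2\rangle_R}{W_R^2}.$$

*Proof.* The numbers $1/W_Q$ decrease down a chain. By summation by parts, it suffices to bound the mean square of $\max_{k\in Q\subset R}|U_Qf-U_Rf|$ by $O(\langle|f|^2\rangle_R)$.

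The part of $f$ outside $R^*$ contributes $O(\langle|f|\rangle_R)$ to each difference. For $f^0=f1_{R^*}$, (5) bounds the differences by a multiple of $\max_l|K_l*f^0(k)|+\mathcal Mf^0(k)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Both maximal operators are bounded on $\ell^2(Z)$ uniformly in $N$. For the first this is Cotlar's inequality [14, Ch. I, §7], since the Fourier multiplier of $K$ is bounded by $\pi$. ∎

A symmetric family $\mathcal S$ of arcs is *sparse* if $\sum_{Q\in\mathcal S,\,Q\subset R}|Q|\le2|R|$ for every arc $R$. Put $\chi_Q(x)=(1-2^{-\operatorname{lev}Q}\operatorname{dist}(x,Q))_+$, which vanishes outside $Q^*$. The *height function* of $\mathcal S$ and its values on arcs are
$$h=\sum_{Q\in\mathcal S}\chi_Q,\qquad h_R=\min_{x\in R}\sum_{Q\in\mathcal S,\ \operatorname{lev}Q\ge\operatorname{lev}R}\chi_Q(x).$$
The last sum has Lipschitz constant $O(1/|R|)$. Consequently
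$$1_{R\in\mathcal S}\le h_R-h_{\hat R}\lesssim1,\qquad h_R\le h\ \text{ on }R.\tag{7}$$

By sparseness, the remaining terms of $h$ have mean $O(1)$ on any interval of length comparable to $|R|$. So $h$ has BMO norm $O(1)$, and its mean on the $2^i$-fold dilate of $R$ is $h_R+O(1+i)$. Applying the John–Nirenberg inequality [8, Ch. VI] on these dilates gives an absolute $\kappa>0$ with
$$\langle e^{\kappa|h-h_R|}\rangle_R\lesssim1.\tag{8}$$
Sums and integrals are comparable here because $h$ has Lipschitz constant $O(1)$.

**Lemma 4.** *Let $G$ be a symmetric function on the arcs and $m\le J$. There is a sparse family of arcs of level at least $m$ whose height function satisfies*
$$|G_Q-G_R|\lesssim\|G\|_m(1+h_Q-h_R)\qquad(Q\subset R,\ \operatorname{lev}Q\ge m).$$

*Proof.* Put $e=\|G\|_m$ and select the roots. Inside each selected arc $R$, select the maximal arcs $Q$ of level at least $m$ with $|G_Q-G_R|>2e$. Their total length is at most $|R|/2$, so the family is sparse.

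Each increment at a level at least $m$ has modulus at most $4e$, since $|Q|\ge|\hat Q|/4$. Hence $|G_Q-G_R|\lesssim e(1+n)$, where $n$ counts the selected arcs $I$ with $Q\subset I\subsetneq R$. By (7), $n\le h_Q-h_R$. ∎

**Lemma 5.** *Let $h$ be the height function of a sparse family with levels at least $m$, where $m<J$. Let $B\subset Z$ be symmetric and meet every arc of level $m+1$. Let $\mu>0$, and let $M\ge(\mu2^m)^{-1}$ be an integer. There is an odd $\eta:Z\to M^{-1}\mathbb Z$, supported on $B$, such that*
$$|\eta|\lesssim\mu2^m,\qquad K_m*\eta=\mu h+\mathrm{const}+O(\mu).$$

*Proof.* By the Fefferman–Stein theorem [7; 8, Ch. VI], a function of BMO norm $O(1)$ can be written as
$$h(x)=\mathrm{const}+b_1(x)+\mathrm{p.v.}\!\int K(x-v)b_2(v)\,dv,\qquad\|b_1\|_\infty+\|b_2\|_\infty\lesssim1.$$
Since $h$ is even, we may take $b_2$ odd.

Convolve this identity with a smooth probability density of width $2^m$. This changes $h$ by $O(1)$, because $h$ has Lipschitz constant $O(2^{-m})$. The smoothed kernel differs from $K_m$ by $O(2^m(2^m+|x|)^{-2})$. Therefore
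$$\int K_m(x-v)b_2(v)\,dv=h(x)+\mathrm{const}+O(1).$$

In each arc $R$ of level $m+1$ choose one $j\in B$, symmetrically, and put $\eta_j=\mu\int_Rb_2$. By the bound on $K_m'$, the sum $K_m*\eta$ differs from $\mu$ times the last integral by $O(\mu)$.

Finally, round the partial sums of $\eta$ over $0<j<N$ to $M^{-1}\mathbb Z$, take differences, and extend oddly. By summation by parts, this changes $K_m*\eta$ by $O(M^{-1}2^{-m})=O(\mu)$. ∎

### 2.4 The adaptive rule

Let $r\ge2$ and $s\ge s_0$ be integers with $(r+1)s\le J$. Let $c>0$ be a small absolute constant, to be fixed in Lemma 8. Put
$$T=(r-1)s,\qquad\gamma=c2^{-s}.$$
Let $M$ be the least odd integer with $M\ge1/\gamma$, and let $m(t)$ be the least multiple of $s$ greater than $t$.

The rule maintains symmetric reserves $V_s\supset V_{2s}\supset\dots\supset V_T\supset V_{T+s}=\emptyset$. For $m\le T$, the set $V_m$ has exactly one site in each arc of level $m$. At time $t$, the sites not yet evaluated are those of $V_{m(t)}$. Choices left open below are made by any fixed convention.

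**First batch.** Form $V_s$ by taking, in each arc of level $s$, a site within distance $1$ of its midpoint. Evaluate $u$ at all other sites, without displacement, and compute $q$ from Lemma 2. From now on the data are the values of $u-q$. The number $Y=\|u-q\|_\infty$ is used only in the analysis.

**State at time $t$.** The state consists of a displacement $\delta^t$, the data $y^t$ (set to zero on $V_{m(t)}$), and sparse families $\mathcal S_\tau$ with height functions $h^\tau$ for $\tau<t$. We also keep a positive multiple $w^t$ of $w(\delta^t)$, starting from $\delta^0=0$ and $w^0=1$. Define
$$a^t=\sum_{\tau<t}2^{-\tau}h^\tau,\qquad a^t_Q=\sum_{\tau<t}2^{-\tau}h^\tau_Q,\qquad W^t_Q=e^{\gamma a^t_Q},$$
$$\sigma^t_k=\sin(\pi k)y^t_kw^t_k,\qquad G^t=G[\sigma^t,W^t],\qquad G^{-1}=0.$$
The reserves are selected using
$$\beta_m(k)=\sum_\tau2^{-\tau}\,\#\{Q\in\mathcal S_\tau:\operatorname{lev}Q<m,\ k\in Q^*\}.$$

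**Step $t$, for $t=0,\dots,T-1$.** Put $m=m(t)$ and $\mu=\gamma2^{-t}$.

1. If $t=m-s$ and $m<T$, form $V_{m+s}$ by taking, in each arc of level $m+s$, a site of $V_m$ that minimizes $\beta_{m+s}$. The current batch is $B_m=V_m\setminus V_{m+s}$.
2. Obtain $\mathcal S_t$ by applying Lemma 4 to $G^t-G^{t-1}$, with lowest level $m+s$.
3. Obtain $\eta$ by applying Lemma 5 with $h^t$, $m$, $B_m$, $\mu$ and $M$. Set $\delta^{t+1}=\delta^t+\eta$. Normalize $w^{t+1}$ to cancel the additive constant of that lemma.
4. If $t+1=m$, evaluate $u$ at the displaced nodes of $B_m$.

For the analysis we also define $\mathcal S_T$ by item 2, and with it $a^{T+1}$.

The rule is well defined. In item 1, the present and later families have levels at least $m+s$, so $\beta_{m+s}$ is already known. Each arc of level $m+1$ contains two sites of $V_m$ and at most one of $V_{m+s}$, so it meets $B_m$. A site moves only during the $s$ steps of its own batch, over a total distance $O(\gamma2^s)=O(c)$. This is at most $c_0$ for small $c$. There are $r$ batches in all.

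## 3 Convergence of the interpolant and the posterior

Until $c$ is fixed at the end of Lemma 8, the implied constants do not depend on $c$, provided it is small enough.

### 3.1 Behavior of the weights

By (1) and Lemma 5, step $t$ changes the weights according to
$$\log\frac{w^{t+1}_k}{w^t_k}=\mu h^t(k)+(K-K_m)*\eta(k)+O\Big(\mu+\sum_j\frac{|\eta_j|}{(1+|k-j|)^2}\Big).\tag{9}$$

**Lemma 6.** *Let $m\in\{s,2s,\dots,T\}$.*

*(i) If $m-s\le t\le t'\le T$, then*
$$\log\frac{w_k^{t'}}{w_k^t}=\gamma(a^{t'}-a^t)(k)+O\Big(\frac1{1+\operatorname{dist}(k,V_m)}\Big).$$

*(ii) For every $t\le T$ we have $w^t\asymp e^{\gamma a^t}$. For every arc $R$, $W^t_R\lesssim w^t$ on $R$ and $\langle(w^t)^4\rangle_R\lesssim(W_R^t)^4$.*

*(iii) If $j\in V_m$ lies in the arc $R$ of level $m$, then $a^t(j)-a^t_R\lesssim1$ and $w^t_j\lesssim W^t_R$ for every $t\le T$.*

*Proof.* (i) Sum (9) over the steps. Only sites of $V_m$ move, each over a total distance $O(1)$. The terms $O(\mu)$ sum to $O(2^{-m})$, which is acceptable because $\operatorname{dist}(k,V_m)\le2^{m+1}$. The last terms of (9) sum to $O((1+\operatorname{dist}(k,V_m))^{-2})$.

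A site $j\in B_{m'}$ contributes $O(1/|k-j|)$ to the convolution terms, and does so only if $0<|k-j|<2^{m'}$. The contributing sites with $2^i\le|k-j|<2^{i+1}$ therefore all belong to $V_{m(i)}$. There are $O(1)$ of them. Summing over $i$ proves (i).

(ii) Taking $t=0$ and $m=s$ in (i) gives the first assertion. The second follows from (7). The third follows from (8) and convexity of the exponential, once $8\gamma\le\kappa$.

(iii) We show by induction on $m$ that $\beta_m(j)$ is at most the mean of $\beta_m$ over $R$. For $m=s$ both vanish. The difference $\beta_{m+s}-\beta_m$ is constant on each arc of level $m$. So, in an arc of level $m+s$, a convex combination of the values of $\beta_{m+s}$ on $V_m$ is at most the mean of $\beta_{m+s}$. The minimum chosen in item 1 is no larger.

By sparseness, the mean of $\beta_m$ over $R$ is $O(1)$. Since $a^t(j)-a^t_R\le\beta_m(j)+O(1)$, the claim follows. ∎

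### 3.2 Accuracy of the interpolant

The aim is to prove, with an absolute constant $A\ge1$, that
$$\|G^\tau-G^{\tau-1}\|_{m(\tau)+s}\le AY2^{-\tau}.\tag{10}$$
We first record what this implies.

**Lemma 7.** *If (10) holds for $0\le\tau\le t$, where $t\le T$, then for all arcs $Q\subset R$,*
$$|G^t_Q-G^t_R|\lesssim Y\big(s+A+A(a^{t+1}_Q-a^{t+1}_R)\big).$$

*Proof.* Write $g^t_I=G^t_I-G^t_{\hat I}$. By (5) and Lemma 6(ii), $|g^t_I|\lesssim Y$. We claim that, for positive multiples $m\le t$ of $s$ and $\operatorname{lev}I\ge m$,
$$|g^t_I-g^{m-1}_I|\lesssim Y2^{-m/2}.\tag{11}$$

Put $v=w^t/W^t_I$ and $v'=w^{m-1}/W^{m-1}_I$. Put also $b=a^t-a^{m-1}$ and $b_I=a_I^t-a_I^{m-1}$. The data at the two times agree outside $V_m$, and $|v-v'|\le(v+v')|\log(v/v')|$. So (5) and Lemma 6(i) give
$$|g^t_I-g^{m-1}_I|\lesssim Y\Big\langle(v+v')\Big(|b-b_I|+\frac1{1+\operatorname{dist}(\cdot,V_m)}\Big)\Big\rangle_I .$$
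We have $\langle(v+v')^2\rangle_I\lesssim1$, and $\langle|b-b_I|^2\rangle_I\lesssim2^{-2m}$ by (8). Also $\langle(1+\operatorname{dist}(\cdot,V_m))^{-2}\rangle_I\lesssim2^{-m}$. The Cauchy–Schwarz inequality proves (11).

Now consider the sum of $g^t_I$ over $Q\subset I\subsetneq R$. Replace each $g^t_I$ by
$$\sum_{0\le\tau\le t,\ m(\tau)+s\le\operatorname{lev}I}(g^\tau_I-g^{\tau-1}_I).$$
For $\operatorname{lev}I<2s$ this expression is zero. For $m+s\le\operatorname{lev}I<m+2s$, with $m$ a positive multiple of $s$, it equals $g_I^{\min(t,m-1)}$. By (11), the replacements cost $O(sY)$ in total.

For each fixed $\tau$, Lemma 4 and (10) bound the resulting sum over $I$ by $O(AY2^{-\tau}(1+h^\tau_Q-h^\tau_R))$. Summing over $\tau$ completes the proof. ∎

**Lemma 8.** *There are absolute constants $A$ and $c$ such that (10) holds for $0\le\tau\le T$.*

*Proof.* For $\tau=0$ this follows from Lemma 3. Assume (10) up to some $t<T$. We omit the superscript $t$ and use a prime for time $t+1$. Put
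$$m=m(t),\qquad L=2^m,\qquad\mu=\gamma2^{-t},\qquad\Theta=Y\big(\mu(A+s)+2^{-t}\big).$$
Then $\mu L\le c$. We will show that $\|G'-G\|_m\lesssim\Theta$, with an implied constant independent of $A$.

*Decomposition of $\sigma'$.* At any $k$, only $O(1)$ sites $j\in B_m$ contribute to $(K-K_m)*\eta(k)$. Each contributes $O(\mu L/|k-j|)$. For $|k-j|\le L$ we also have
$$e^{\mu h(k)}=e^{\mu h(j)}\big(1+O(\mu|k-j|/L)\big).$$
Expanding the exponential of (9) therefore gives
$$\sigma'=e^{\mu h}\sigma+O(\mu Yw')+\sum_{j\in B_m}\rho^j.\tag{12}$$
Here $\rho^j$ is supported in $|k-j|\le L$, with $\rho^j_j=\sigma'_j$ and
$$\rho^j_k=e^{\mu h(j)}\sigma_k\Big(\eta_j(K-K_m)(k-j)+O\big(\mu L|k-j|^{-2}\big)\Big)\qquad(k\ne j).$$

*Moments of $\rho^j$.* Let $R_j$ be the arc of level $m$ that contains $j$. We claim that
$$\Big|\sum_k\rho^j_k\Big|+\frac1L\sum_k|k-j||\rho^j_k|\lesssim\Theta LW'_{R_j}.\tag{13}$$
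Since $\mathcal S_t$ has no levels below $m$, we have $e^{\mu h(j)}W_{R_j}\asymp W'_{R_j}$. The bound on the second term follows at once from Lemma 6(ii).

For the first term, (2) and the oddness of $K-K_m$ give
$$\sum_k\rho^j_k=\sigma'_j-e^{\mu h(j)}\eta_j\,(K-K_m)*\sigma(j)+O(\mu LYw'_j).$$
By Lemma 6(iii), $w'_j\lesssim W'_{R_j}$. This controls the error term. It also controls $\sigma'_j$, which is nonzero only if $L=2^{t+1}$.

For the middle term, let $Q$ be the arc of level $0$ that contains $j$. Lemma 6(iii) gives $a'_Q-a'_{R_j}\lesssim1$ and $W_Q\lesssim W_{R_j}$. By (5), (6) and Lemma 7,
$$|(K-K_m)*\sigma(j)|\lesssim|U_Q\sigma-U_{R_j}\sigma|+YW_{R_j}\lesssim Y(A+s)W_{R_j}.$$
Since $|\eta_j|\lesssim\mu L$, this proves (13).

*Parts with zero sum.* Let $\bar\rho^j$ be constant on $R_j$, zero elsewhere, and have the same sum as $\rho^j$. The arcs $R_j$ are distinct. So (13) and Lemma 6(ii) give $|\sum_j\bar\rho^j|\lesssim\Theta w'$.

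Put $\rho=\sum_j(\rho^j-\bar\rho^j)$. Each summand has sum zero and is supported within distance $2L$ of $j$. Its first absolute moment about $j$ is $O(\Theta L^2W'_{R_j})$. For $\operatorname{lev}Q\ge m$, the bound on $K_l'$ gives
$$|U_Q\rho|\lesssim\sum_j\frac{\Theta L^2W'_{R_j}}{(|Q|+\operatorname{dist}(j,Q))^2}\lesssim\frac{\Theta L}{|Q|}\langle w'\rangle_Q\lesssim\frac{\Theta L}{|Q|}W'_Q .$$
Summing the geometric series along chains yields $\|G[\rho,W']\|_m\lesssim\Theta$.

*Remaining parts.* Fix an arc $R$ of level at least $m$. By (12),
$$\sigma'=e^{\mu h_R}\sigma+f+\rho,\qquad|f|\lesssim\Theta w'+\mu Y|h-h_R|\,(w'+e^{\mu h_R}w).$$
Since $W'_R=e^{\mu h_R}W_R$, Lemma 6(ii) and (8) give $\langle|f|^2\rangle_R\lesssim(\Theta W'_R)^2$. By Lemma 3, $G[f,W']$ contributes $O(\Theta)$ to the mean over $R$ in the definition of $\|\cdot\|_m$.

It remains to treat $G[e^{\mu h_R}\sigma,W']-G$. Its increment at $I\subsetneq R$ is
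$$\big(e^{-\mu(h_I-h_R)}-1\big)(G_I-G_{\hat I}).$$
Along the chain that contains a site $k$, the first factor is monotone and has modulus at most $\mu(h(k)-h_R)$. Summation by parts bounds all partial sums by
$$2\mu\,(h(k)-h_R)\max_{k\in Q\subset R}|G_Q-G_R|.$$
The mean of this expression over $R$ is $O(\mu Y)$, by (8), Lemma 3, Lemma 6(ii) and the Cauchy–Schwarz inequality.

*Choice of constants.* We have shown that $\|G'-G\|_m\le C\Theta$ with an absolute $C\ge1$. Since $\mu(A+s)\le c(A+1)2^{-t}$, this is at most $C(cA+2)Y2^{-t}$. Choose $A\ge8C$ large enough for the case $\tau=0$. Choose $c\le1/(4C)$ small enough for the earlier requirements. Then the bound is at most $AY2^{-t-1}$. ∎

**Theorem 1.** *For all $N\ge3$ and $r\ge1$ there is an $(N,r)$-rule such that*
$$\|u-u_N\|_\infty\le C_\lambda(\log N)^{1/r}E_{\lambda N}(u)\qquad\text{for all }u\in C[-1,1].$$

*Proof.* Consider the rule of Section 2.4 at time $T$, and a chain from a root $R$ to an arc $Q$ of level $0$. Since $h^T\lesssim J$, Lemmas 7 and 8 give, in the notation of (6),
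$$|G_n-G_i|\lesssim Y\Big(s+J2^{-T}+\frac1\gamma\log\frac{W_n}{W_i}\Big).$$
By (7), $W_i\lesssim W_{i-1}$. Hence
$$W_0\log\frac{W_n}{W_0}+\sum_{i=1}^n(W_i-W_{i-1})\log\frac{W_n}{W_{i-1}}\le\int_0^{W_n}\Big(\log\frac{W_n}{v}+O(1)\Big)dv\lesssim W_n.$$
Also $|U_R\sigma|\lesssim\langle|\sigma|\rangle_R\lesssim YW_R$. So (5), (6) and Lemma 6(ii) give
$$|K*\sigma(k)|\lesssim Y(2^s+J2^{-T})\,w_k\qquad(k\in Q).$$
Since $u_N-q$ is the interpolant of $u-q$, Lemmas 1 and 2 yield
$$\|u-u_N\|_\infty\le C_\lambda\big(2^s+2^{-(r-1)s}\log N\big)E_{\lambda N}(u).$$

We may assume $r\le\lceil\log\log N\rceil$, because $(\log N)^{1/r}\le e$ for that value of $r$. Take
$$s=\max\{s_0,\lceil r^{-1}\log_2\log N\rceil\}.$$
Then $(r+1)s\le J$ for $N\ge N_0(\lambda)$, and the stated bound follows. For $r=1$ or $N<N_0$, use Chebyshev nodes. ∎

Evaluations can also be reused when the surrogate is refined.

**Corollary 1.** *There are integers $N_0$ and $M>1$, depending only on $\lambda$, with the following property. A single infinite sequence of nodes can be chosen adaptively so that the interpolant on its first $N$ terms satisfies $\|u-u_N\|_\infty\le C_\lambda E_{\lambda N}(u)$ for all $N=N_0M^i$, $i\ge0$.*

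*Proof.* Take $r=\lceil\log\log N\rceil$. Then $s=s_0$, so $M$ does not depend on $N$. Since $M$ is odd and $\delta_k\in M^{-1}\mathbb Z$, the numbers $Mx_k$ are half-integers. Thus the nodes for $N$ are sites for $MN$, at mutual distances greater than $2$. The next reserve $V_s$ can avoid them, and they become part of the next first batch. ∎

### 3.3 The necessary number of batches

**Lemma 9.** *Consider an $(N,r)$-rule, a polynomial $\varphi$ of degree less than $N$, a finite set $F\subset[-1,1]$, and $\varepsilon,D>0$. Suppose that $\|u_N-\varphi\|_\infty\le D\varepsilon$ whenever $u$ is continuous, $\|u-\varphi\|_\infty\le\varepsilon$ and $u=\varphi$ on $F$. Then $(1+D)^r\gtrsim2^{-|F|}\log N$.*

*Proof.* Let $X_1,\dots,X_r$ be the batches selected for $\varphi$, and let $X$ be their union. Extend any data of modulus at most $1$ on $X_i\setminus F$ to a continuous $f$ with $\|f\|_\infty\le1$ that vanishes on $F$ and on the earlier batches. For $u=\varphi+\varepsilon f$, the first $i$ batches are again $X_1,\dots,X_i$. So $(u_N-\varphi)/\varepsilon$ takes the given data, vanishes on the earlier batches, and has norm at most $D$.

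Now take data of modulus at most $1$ on $X\setminus F$ and correct the residual one batch at a time. This produces an interpolating polynomial $\psi$ of degree less than $N$ with $1+\|\psi\|_\infty\le(1+D)^r$.

Complete $X\setminus F$ to $N$ nodes by adding at most $|F|$ Leja nodes. Each maximizes the modulus of the current nodal polynomial. Matching a value of modulus at most $1$ there, by adding a multiple of that polynomial, at most doubles $1+\|\psi\|_\infty$. The resulting nodes have Lebesgue constant at most $2^{|F|}(1+D)^r$. Faber's lower bound [6] completes the proof. ∎

**Theorem 2.** *(i) If an $(N,r)$-rule satisfies $\|u-u_N\|_\infty\le\Gamma E_{\lambda N}(u)$ for all continuous $u$, then $\Gamma\gtrsim(\log N)^{1/r}$.*

*(ii) A sequence of $(N,r_N)$-rules with $\|u-u_N\|_\infty\to0$ for all continuous $u$ exists if and only if*
$$\liminf_{N\to\infty}\frac{r_N}{\log\log N}>0.$$
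*If this condition fails, then for every such sequence of rules there is a continuous $u$ with $\sup_N\|u_N\|_\infty=\infty$.*

*Proof.* (i) A nonzero $u$ that vanishes at the nodes selected for the zero function shows that $\Gamma\ge1$. Lemma 9 with $\varphi=0$, $F=\emptyset$ and $D=1+\Gamma$ gives $(3\Gamma)^r\gtrsim\log N$.

(ii) Sufficiency follows from Theorem 1. Suppose that the lower limit is zero, and start with $\varphi_0=0$ and $F_0=\emptyset$. Given $\varphi_{i-1}$ and $F_{i-1}$, apply Lemma 9 with $\varepsilon=2^{-i}$ and $D=4^i$. It provides an arbitrarily large $N_i$ and a continuous $f$ such that
$$\|f-\varphi_{i-1}\|_\infty\le2^{-i},\qquad f=\varphi_{i-1}\text{ on }F_{i-1},\qquad\|f_{N_i}-\varphi_{i-1}\|_\infty>2^i.$$
Let $F_i$ consist of $F_{i-1}$ and the $N_i$ nodes selected for $f$. Choose a polynomial $\varphi_i$ that equals $f$ on $F_i$ and satisfies $\|\varphi_i-f\|_\infty\le2^{-i}$.

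The polynomials $\varphi_i$ converge uniformly to some $u$, and $u=\varphi_i$ on $F_i$. So the rule with $N_i$ nodes sees the same values for $u$ as for the $i$th function $f$. Hence $\|u_{N_i}\|_\infty\to\infty$. ∎

The restriction $\lambda<1$ is needed as well. Let $\mathcal L$ denote interpolation at the nodes that an arbitrary rule selects for the zero function. For $u=f-\mathcal Lf$ we have $u_N=0$ and $E_{N-1}(u)\le\|f\|_\infty$. A comparison with $E_{N-1}(u)$ therefore costs a factor of order $\log N$, whatever the number of batches.

### 3.4 Convergence of the posterior

Let $p(\vartheta)$ be a bounded prior density on $[-1,1]$. As in [2], let the likelihood of the data $\mathbf z$ be $P(u(\vartheta))$. We assume that $P:\mathbb R\to(0,\infty)$ is locally Lipschitz. Write $p(\vartheta\mid\mathbf z)$ and $p_N(\vartheta\mid\mathbf z)$ for the normalized posteriors obtained from $u$ and $u_N$.

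**Theorem 3.** *With the rule of Theorem 1 and $r=\lceil\log\log N\rceil$, every continuous model satisfies*
$$\|p_N(\cdot\mid\mathbf z)-p(\cdot\mid\mathbf z)\|_\infty\le CE_{\lambda N}(u),\qquad D_{\mathrm{KL}}\big(p(\cdot\mid\mathbf z)\,\|\,p_N(\cdot\mid\mathbf z)\big)\le CE_{\lambda N}(u)^2.$$
*Here $C$ depends only on $\lambda$, $P$, the prior and $\|u\|_\infty$. Conversely, take a uniform prior and a Gaussian likelihood. If $\liminf r_N/\log\log N=0$, then every sequence of $(N,r_N)$-rules fails to give uniformly convergent posteriors for some continuous model.*

*Proof.* By Theorem 1, $u$ and all $u_N$ take values in one compact interval. There $\log P$ is Lipschitz. So the logarithm of the ratio of the two likelihoods is bounded by $CE_{\lambda N}(u)$ in modulus. The same then holds for the normalizing constants and for the posteriors, which gives the first estimate.

For the second we follow [2] and bound the divergence by its symmetrization,
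$$\int\big(p(\vartheta\mid\mathbf z)-p_N(\vartheta\mid\mathbf z)\big)\log\frac{p(\vartheta\mid\mathbf z)}{p_N(\vartheta\mid\mathbf z)}\,d\vartheta\le CE_{\lambda N}(u)^2.$$

For the converse, take $u$ from Theorem 2(ii). Since $u_N=u$ at the nodes, the ratio of the minimum to the maximum of $p_N(\cdot\mid\mathbf z)$ tends to zero along a subsequence. For the true posterior this ratio is positive. ∎

## 4 Multivariate models

If a tolerance is supplied and nodes are selected one at a time, a shorter construction works in every dimension. Let $\mathbb V$ be spanned by $\vartheta_1^N$ and the polynomials on $[-1,1]^d$ of degree less than $N$ in each variable. Its dimension is $N^d+1$. In this section $E_m(u)$ refers to degree at most $m$ in each variable. For comparison, the tensor Chebyshev grid has a Lebesgue constant of order $(\log N)^d$.

**Theorem 4.** *For all $d$, $N$ and $\varepsilon>0$ there is an adaptive rule with $N^d+1$ evaluations that has the following property. If $u\in C([-1,1]^d)$ and $E_{N/10}(u)\le\varepsilon$, then the nodes determine a unique interpolant in $\mathbb V$, and its uniform error is at most $C_d\,\varepsilon$.*

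*Proof.* For a displacement $\delta$ and a site $0<k<N$, put
$$\psi_k^\delta=\ell_k+\frac{w_k}{w_{k+1}}\ell_{k+1},$$
omitting the second term for $k=N-\frac12$. In (3), the kernels then occur in differences at neighboring nodes. This includes the last site, for which $x_k$ and $-x_k$ are neighbors. By (2) and (4),
$$|\psi^\delta_k(x)|\lesssim(1+|x-k|)^{-3/2}\qquad(0\le x\le N).\tag{14}$$

First evaluate $u$ at the *pilot* points, which are the grid points $\mathbf k\in(0,N)^d$ with all $k_i\in\frac12+2\mathbb Z$. Every $x\in[0,N]$ lies within $3/2$ of a pilot coordinate. By Bernstein's inequality, a polynomial of degree at most $N/10$ in each variable has norm at most $2^d$ times its maximum on the pilot points. The discrete best approximation $q$ of that degree therefore satisfies
$$\|u-q\|_\infty\le Y:=(1+2^{d+1})\varepsilon.$$

Start with $\Phi=HY\cos(\pi x_1)\in\mathbb V$, where $H$ is chosen below. Visit all $N^d$ grid points lexicographically, with $k_1$ running fastest. At a pilot point, the node is the point itself. At any other point, move the first coordinate by at most $c_0$ to a zero of the current $\Phi$, and evaluate $u$ there. (If there is no such zero, do not move.) In both cases add to $\Phi$ the multiple of
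$$\Psi_{\mathbf k}(\mathbf x)=\psi^\delta_{k_1}(x_1)\prod_{i=2}^d\psi^0_{k_i}(x_i)$$
that makes $\Phi=u-q$ at this node. Here $\delta$ records the displacements made so far on the current grid line, including the present one. The function $\Psi_{\mathbf k}$ equals $1$ at its own node and vanishes at all nodes visited before. By (14), $\sum_{\mathbf k}|\Psi_{\mathbf k}|\le D$, where $D$ depends only on $d$.

We verify by induction that the required zeros exist. The coefficient at a non-pilot node has modulus at most $Y$. At a pilot point, $\cos(\pi x_1)$ vanishes, and so do the functions $\Psi_{\mathbf k}$ of all other pilot points. The coefficient there is thus at most $(1+D)Y$. So at all times
$$|\Phi-HY\cos(\pi x_1)|\le D(1+D)Y.$$
If $H\sin(\pi c_0)>D(1+D)$, then $\Phi$ changes sign between $x_1=k_1-c_0$ and $x_1=k_1+c_0$. This completes the induction.

We now have $\|\Phi\|_\infty\le C_d\varepsilon$, and $\Phi$ interpolates $u-q$ at $N^d$ nodes. These conditions are independent, because the $\Psi_{\mathbf k}$ form a triangular system. So the elements of $\mathbb V$ that vanish at these nodes are the multiples of a single $\omega\ne0$.

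Take as last node a maximizer $\mathbf x^*$ of $|\omega|$, which is the next Leja node. The interpolant of $u$ is
$$q+\Phi+(u-q-\Phi)(\mathbf x^*)\frac{\omega}{\omega(\mathbf x^*)}.$$
Its error is at most $2(Y+\|\Phi\|_\infty)$. ∎

## 5 Conclusion

The logarithmic loss in Lagrange interpolation is caused by fixing the nodes in advance. With $r$ batches the optimal factor is of order $(\log N)^{1/r}$. With $\log\log N$ batches, both the interpolant and the posterior converge uniformly for every continuous model, and no smaller order of batches suffices.

These results concern the rules constructed here, not the particular weighting function of [2]. The Lebesgue constants of our nodal sets still obey Faber's bound, so the gain applies only to the model from which the nodes were chosen. The constants have not been optimized and the rules have not been tested numerically. We claim no practical advantage over oversampled approximation at moderate $N$.

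### 5.1 Future work

Corollary 1 gives convergence along a geometric sequence of $N$. We do not know whether a single adaptive sequence can give convergence along all $N$ for every continuous model. In several variables, it remains open to remove the tolerance from Theorem 4 and to treat spaces of total degree. Priors with unbounded support are also not covered.
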